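# Is Order Alone Hard? Maximizing Monotone Submodular Functions over Long Sequences of Few Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy algorithms and the multi-objective evolutionary algorithm GSEMO achieve the approximation ratio $1-1/e$ for several classes of monotone submodular functions over sequences. The known barrier at $1-1/e$ comes from set functions and needs a growing number of items, so it does not tell us whether order is itself a source of difficulty. We isolate the effect of order by fixing the number $n\ge2$ of items and letting the length budget $k$ grow. Three notions of submodularity that share the same best known guarantee then behave in three different ways.

For prefix and suffix monotone, prefix submodular functions, $1-1/e$ is optimal already for two items. Without suffix monotonicity, the same holds for the known curvature bound. For subsequence monotone submodular functions, the optimal ratio lies strictly between $1-1/e$ and $1$. For weakly monotone and strongly submodular functions, the ratio $1-\varepsilon$ is achieved by non-adaptive queries whose number is bounded independently of $k$. The last result follows from a structural theorem: a strongly submodular function is almost invariant under local reorderings of a sequence. We also show that the GSEMO does not match this guarantee.

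## 1 Introduction

Monotone submodular maximization under a size constraint is a standard test of general-purpose optimization methods. For set functions, the greedy algorithm achieves the ratio $1-1/e$ [6], the evolutionary algorithm GSEMO matches it [12], and polynomially many function evaluations cannot improve on it [7].

When the objective depends on the order of the selected items, the problem becomes
$$\arg\max\nolimits_{s\in\mathcal S} f(s)\quad\text{s.t.}\quad |s|\le k,\tag{1}$$
where $\mathcal S$ is the set of finite sequences over $n$ items, with repetition allowed.

Alaei et al. [2] obtained the ratio $1-1/e$ for subsequence monotone submodular functions. Streeter and Golovin [3] obtained it for prefix+suffix monotone and prefix submodular functions. Zhang et al. [4] dropped suffix monotonicity and obtained $(1-e^{-\sigma})/\sigma$, where $\sigma$ is a curvature parameter. Bernardini et al. [5] obtained $1-1/e$ for weakly monotone and strongly submodular functions. Qian et al. [1] placed these classes side by side and proved that the GSEMO attains all of these guarantees.

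These ratios agree with the hardness results for set functions of Nemhauser and Wolsey [7] and, for $\sigma\le1$, of Vondrák [8]. Those results hide a good subset in a large ground set, and order plays no role in them. Sequences have another natural regime, in which a few actions are used repeatedly over a long horizon. If $n$ is fixed, a function that ignores order can be maximized exactly with $(k+1)^n$ evaluations, while there are still $n^k$ sequences of length $k$. Any hardness that remains is therefore caused by order. This leads to our question:

> *How well can Eq. (1) be approximated when the number of items is fixed?*

To our knowledge, this question has not been studied, and no guarantee better than those above was known even for $n=2$. Let $\alpha_n$ be the best ratio achievable with $\mathrm{poly}(k)$ evaluations. We prove the following for every $n\ge 2$.

1. For prefix monotone submodular functions of curvature at most $\sigma$, we have $\alpha_n=(1-e^{-\sigma})/\sigma$ for every $\sigma>0$. For prefix+suffix monotone and prefix submodular functions, we have $\alpha_n=1-1/e$ (**Theorem 1**). Thus the greedy algorithm and the GSEMO are optimal even with two items.

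2. For subsequence monotone submodular functions,
$$1-\frac1e+\frac1{2en^2}\ \le\ \alpha_n\ \le\ \min\Big\{0.926,\ 1-\frac1e+\frac2{\sqrt n}\Big\}$$
(**Theorem 2**). The known guarantee can be improved, but there is no approximation scheme.

3. For weakly monotone and strongly submodular functions, $\alpha_n=1$. Local reorderings have little effect on such a function (**Theorem 3**). Consequently, a fixed list of at most $\exp(n^{C(\varepsilon)})$ sequences contains a $(1-\varepsilon)$-approximate solution for every function in the class (**Theorem 4**).
   - Exponential dependence on $n$ is necessary (**Theorem 5**).
   - For a large constant $n$, the GSEMO can stay near $1-1/e$ for exponentially many iterations (**Theorem 6**).

Theorem 3 is the main technical result. Its proof chooses a scale by the pigeonhole principle, as is common in regularity arguments; see [15, 9] for such arguments about letter frequencies in words. Here the stabilized quantities are marginal gains. The lower bounds use the standard method of hiding an instance behind a reference function [7], and Theorem 2 also uses the codes of Guruswami et al. [9].

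Sections 2 and 3 define the problem classes and the algorithms. Sections 4 to 6 treat the three notions of submodularity, from the weakest to the strongest. Section 7 concludes.

## 2 Maximizing Monotone Submodular Functions over Sequences of Few Items

Let $V$ be a set of $n\ge2$ items, and let $\mathcal S$ consist of all finite sequences over $V$, including the empty sequence $\emptyset$. We write $st$ for concatenation and $s\sqsubseteq t$ if $s$ is a subsequence of $t$. The prefix of $s$ of length $\min\{j,|s|\}$ is $s_{\le j}$. The number of copies of $v$ in $s$ is $|s|_v$. A *run* is a sequence $v^j$ of equal items. We write $x_+=\max\{x,0\}$.

Objective functions are non-negative and satisfy $f(\emptyset)=0$. The optimal value of Eq. (1) is $\mathrm{OPT}$. The gain from inserting $v$ between $s$ and $t$ is
$$D_v(s,t)=f(svt)-f(st).$$

### 2.1 Monotonicity and Submodularity

We use the definitions collected in [1].

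**Definition 1 (Monotonicity).** A function $f$ is *subsequence*, *prefix* or *suffix monotone* if $f(s)\le f(t)$ whenever $s$ is, respectively, a subsequence, prefix or suffix of $t$. It is *weakly monotone* if any $s,t$ have a common supersequence $w$ with $|w|\le|s|+|t|$ and $f(w)\ge f(s)$.

**Definition 2 (Submodularity).** A function $f$ is *strongly submodular* if
$$D_v(s,t)\ge D_v(s',t)\qquad\text{for all } s\sqsubseteq s',\ t\in\mathcal S,\ v\in V.$$
It is *subsequence submodular* if this holds for $t=\emptyset$. It is *prefix submodular* if this holds when $t=\emptyset$ and $s$ is a prefix of $s'$.

**Definition 3 (Curvature).** A function $f$ has *curvature at most* $\sigma$ if some optimal sequence $o$ satisfies $f(so)\ge f(o)+(1-\sigma)f(s)$ for all $|s|\le k$.

Strong submodularity has two useful consequences.

**Lemma 1.** *Let $f$ be strongly submodular and bounded below. Then*

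*(a) $D_v(s,t)\ge D_v(s',t')$ whenever $s\sqsubseteq s'$ and $t\sqsubseteq t'$;*

*(b) $D_v(s,t)\ge0$ for all $v,s,t$, so $f$ is subsequence monotone.*

*Proof.* For any item $u$, expanding both sides gives
$$D_v(s,t_1t_2)-D_v(s,t_1ut_2)=D_u(st_1,t_2)-D_u(svt_1,t_2)\ge0.$$
Thus $D_v$ is non-increasing in its second argument as well as its first, which proves (a).

Strong submodularity gives $f(sv^jt)\le f(st)+jD_v(s,t)$ for every $j$. Letting $j\to\infty$ proves (b). ∎

### 2.2 Problem Classes

We study four classes.

- $\mathcal F_\sigma$: prefix monotone and prefix submodular functions of curvature at most $\sigma$.
- $\mathcal F_{\rm ps}$: prefix monotone, suffix monotone and prefix submodular functions.
- $\mathcal F_{\rm sub}$: subsequence monotone and subsequence submodular functions.
- $\mathcal F_{\rm str}$: weakly monotone and strongly submodular functions.

The remaining class in [1], the DAG monotone submodular functions of [13], forbids repetition and is trivial for fixed $n$.

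**Remark 1.** By Lemma 1, weak monotonicity is automatic for non-negative strongly submodular functions, and
$$\mathcal F_{\rm str}\subseteq\mathcal F_{\rm sub}\subseteq\mathcal F_{\rm ps}\subseteq\mathcal F_1.$$
In particular, the failure of the greedy algorithm reported in [1, 5] cannot occur for a non-negative function that is strongly submodular on all of $\mathcal S$. We work on this full domain, as in the definitions of [1]. We make no claim about functions that are submodular only on a restricted family of sequences.

An algorithm accesses $f$ by querying its value on sequences of any length. It may be adaptive and randomized, and it must output a sequence of length at most $k$. Its *ratio* on $f$ is the expected output value divided by $\mathrm{OPT}$.

**Definition 4 (Approximation threshold).** For fixed $n$, let $\alpha_n(\mathcal F)$ be the supremum of the ratios that an algorithm with $\mathrm{poly}(k)$ queries can guarantee for all $k$ and all $f\in\mathcal F$.

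Our query lower bounds use the following standard fact.

**Lemma 2.** *Let $f_0$ be a fixed function with $f_0(s)\le A$ for $|s|\le k$. Let $f$ be a random function that always has optimal value at least $B$, and suppose $\Pr[f(s)\ne f_0(s)]\le p$ for every fixed $s$. Then every algorithm with at most $Q$ queries has ratio at most $A/B+(Q+1)p$ on some realization of $f$.*

*Proof.* Fix the random choices of the algorithm and run it on $f_0$. With probability at least $1-(Q+1)p$, the function $f$ agrees with $f_0$ on all queries and on the output. The run on $f$ is then identical and has ratio at most $A/B$. Otherwise its ratio is at most $1$. Averaging proves the claim. ∎

## 3 Algorithms

We first recall the GSEMO as defined in [1]. A sequence $s$ *weakly dominates* $t$ if $f(s)\ge f(t)$ and $|s|\le|t|$. It *dominates* $t$ if, in addition, one of the inequalities is strict.

**Algorithm 1 (GSEMO [1]).** Start with the population $P=\{\emptyset\}$ and repeat the following steps.

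1. Choose a parent uniformly from $P$.
2. Create an offspring by a $\mathrm{Poisson}(1)$ number of independent operations. With probability $1/2$, an operation inserts a uniform item at a uniform position. Otherwise it deletes the item at a uniform position, if there is one.
3. Discard the offspring if it has length at least $2k$ or is dominated by a member of $P$. Otherwise remove the members that it weakly dominates and add it to $P$.

The output is the best member of $P$ of length at most $k$.

The second algorithm starts the greedy algorithm from every possible run.

**Algorithm 2 (Seeded Greedy).** For every $v\in V$ and $0\le j\le k$, start from $v^j$ and append an item of largest gain $k-j$ times. Output the best sequence obtained.

The third algorithm is allowed to change item only once every $h$ positions.

**Algorithm 3 (Coarse Search with step $h$).** Let $K=\lfloor k/h\rfloor$. Evaluate all $n^K$ sequences $x_1^hx_2^h\cdots x_K^h$ with $x_i\in V$, and output the best.

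## 4 Theoretical Analysis on Maximizing Prefix Monotone Submodular Functions

Theorem 1 shows that the known guarantees for $\mathcal F_\sigma$ and $\mathcal F_{\rm ps}$ cannot be improved for any $n\ge2$. In the hard instances, gains decay geometrically as a clock advances, and a hidden sequence stops the clock.

A *clock* is a function $\Lambda:\mathcal S\to\mathbb R$ with $0\le\Lambda(s)\le|s|$. For $q\in(0,1)$, define
$$g_\Lambda(s)=\sum_{j=0}^{|s|-1}q^{\Lambda(s_{\le j})}.$$
Appending any item to $s$ increases $g_\Lambda$ by $q^{\Lambda(s)}$. Since $g_\Lambda(s)\ge\sum_{j<|s|}q^j$, we have
$$q^{\Lambda(s)}\ \ge\ q^{|s|}\ \ge\ 1-(1-q)\,g_\Lambda(s).\tag{2}$$

**Lemma 3.** *Let $k>\sigma>0$ and $q=1-\sigma/k$. Suppose a clock satisfies $\Lambda(s)\le\Lambda(st)\le\Lambda(s)+\Lambda(t)$ for all $s,t$. Then $g_\Lambda\in\mathcal F_\sigma$. If $\sigma=1$, then also $\min\{g_\Lambda,k\}\in\mathcal F_{\rm ps}$.*

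*Proof.* Write $g=g_\Lambda$. The gain from appending an item to $s$ is $q^{\Lambda(s)}$ for $g$, and $\min\{q^{\Lambda(s)},(k-g(s))_+\}$ for $\min\{g,k\}$. Both gains are non-negative and do not increase when $s$ is extended at its end. Hence both functions are prefix monotone and prefix submodular.

Let $a=\min\{g(t),k\}$. Subadditivity of $\Lambda$ and Eq. (2) give
$$g(st)\ge g(s)+q^{\Lambda(s)}g(t)\ge g(s)+\Big(1-\frac{\sigma g(s)}k\Big)a\ge a+(1-\sigma)g(s).$$
If $t$ is optimal, then $g(t)\le|t|\le k$, so this is the curvature condition. If $\sigma=1$, it says that $g(st)\ge\min\{g(t),k\}$, so $\min\{g,k\}$ is suffix monotone. ∎

**Theorem 1.** *Fix $n\ge2$ and $\sigma>0$. An algorithm with $2^{o(k)}$ queries has worst-case ratio at most $(1-e^{-\sigma})/\sigma+o(1)$ on $\mathcal F_\sigma$, and at most $1-1/e+o(1)$ on $\mathcal F_{\rm ps}$. Consequently,*
$$\alpha_n(\mathcal F_\sigma)=\frac{1-e^{-\sigma}}\sigma,\qquad \alpha_n(\mathcal F_{\rm ps})=1-\frac1e.$$

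*Proof.* Let $Q$ be the number of queries and put $r=\lceil\log_2((Q+1)k^2)\rceil=o(k)$. Choose $w$ uniformly from $V^r$. Let $\tau(s)$ be the length of the shortest prefix of $s$ that ends with $w$, or $\infty$ if there is none. With $q=1-\sigma/k$, define
$$\Lambda(s)=\min\{|s|,k,\tau(s)\},\qquad\Lambda_0(s)=\min\{|s|,k\}.$$

We check the hypothesis of Lemma 3. Since $\tau(st)\ge\min\{\tau(s),|s|\}$, we have $\Lambda(st)\ge\Lambda(s)$. If $\Lambda(s)$ equals $k$ or $\tau(s)$, then $\Lambda(st)=\Lambda(s)$. Otherwise $\Lambda(s)=|s|$, and each of the three terms defining $\Lambda(st)$ is at most $|s|$ plus the corresponding term for $t$. In both cases $\Lambda(st)\le\Lambda(s)+\Lambda(t)$.

Any sequence of length $k$ that begins with $w$ has $g_\Lambda$-value at least $kq^r$. Every feasible sequence has $g_{\Lambda_0}$-value at most $k(1-q^k)/\sigma$. The two functions can differ on $s$ only if $w$ occurs contiguously in $s_{\le k}$, which has probability at most $k2^{-r}$. Lemma 2 therefore bounds the ratio by
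$$\frac{1-q^k}{\sigma q^r}+\frac1k=\frac{1-e^{-\sigma}}\sigma+o(1).$$

For $\mathcal F_{\rm ps}$, take $\sigma=1$ and truncate both functions at $k$. This changes no feasible value, so the same bound holds.

The matching guarantees are achieved by the greedy algorithm [3, 4], and also by the GSEMO [1, Theorems 1 and 2]. ∎

## 5 Theoretical Analysis on Maximizing Subsequence Monotone Submodular Functions

Theorem 2 places the threshold for $\mathcal F_{\rm sub}$ strictly between $1-1/e$ and $1$. The previous clock is unsuitable here, because one insertion can destroy an occurrence of the hidden sequence. Lemma 4 gives the condition that we need instead.

**Lemma 4.** *Let $k\ge2$ and $q=1-1/k$. Suppose $\Lambda(\emptyset)=0$ and every insertion of one item increases $\Lambda$ by an amount in $[0,1]$. Then $f=\min\{g_\Lambda,k\}$ belongs to $\mathcal F_{\rm sub}$.*

*Proof.* The function $\Lambda$ is a clock. Write $g=g_\Lambda$. When $v$ is inserted between $s$ and $t$, the contribution of each item of $t$ is multiplied by at least $q$. By Eq. (2),
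$$g(svt)\ \ge\ g(s)+q^{\Lambda(s)}+q\big(g(st)-g(s)\big)\ \ge\ 1+q\,g(st)\ \ge\ \min\{g(st),k\}.$$
Thus $f$ is subsequence monotone.

The gain from appending an item to $s$ is $\min\{q^{\Lambda(s)},k-f(s)\}$. Neither term increases when items are inserted into $s$, so $f$ is subsequence submodular. ∎

We also use the following consequence of a theorem of Guruswami, Haeupler and Shahrasbi.

**Lemma 5** ([9, Theorem 1.2])**.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $k$, there is a set $C\subseteq\{0,1\}^k$ of size $2^{\Omega(k)}$ with the following property. For every binary sequence $x$, at most $\mathrm{poly}(k)$ members of $C$ can be transformed into $x$ by $i$ insertions and $d$ deletions with $i+2d\le(1-\varepsilon)k$.*

**Theorem 2.** *For every $n\ge2$,*
$$1-\Big(1-\frac1n\Big)e^{-(1-1/n)}\ \le\ \alpha_n(\mathcal F_{\rm sub})\ \le\ \min\Big\{2-\frac32e^{-1/3},\ 1-\frac1e+\frac2{\sqrt n}\Big\}.$$
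*Algorithm 2 achieves the lower bound with $O(n^2k^2)$ queries. The upper bound also holds for algorithms with $2^{o(k)}$ queries.*

Since $(1-x)e^x\le1-x^2/2$ for $x\ge0$, the lower bound is at least $1-1/e+1/(2en^2)$. For two items, the theorem gives $0.696<\alpha_2(\mathcal F_{\rm sub})<0.926$.

*Proof.* **The guarantee.** Normalize $\mathrm{OPT}=1$, and let $o$ be an optimal sequence of length exactly $k$. For every $s$, submodularity and monotonicity give
$$\max_vD_v(s,\emptyset)\ge\frac{f(so)-f(s)}k\ge\frac{1-f(s)}k.$$
Hence a greedy step multiplies the distance to the optimum by at most $1-1/k$.

Put $k_v=|o|_v$ and $a_v=f(v^{k_v})\in[0,1]$. When $o$ is built from left to right, its $i$-th copy of $v$ gains at most $D_v(v^{i-1},\emptyset)$. Summing these bounds gives $\sum_va_v\ge1$.

The greedy run started from $v^{k_v}$ ends at distance at most $(1-a_v)e^{-(1-k_v/k)}$ from the optimum. By the AM–GM inequality and $\sum_vk_v=k$, the geometric mean of these $n$ numbers is at most $(1-1/n)e^{-(1-1/n)}$. The smallest of them satisfies the same bound.

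**The hard instances.** Let $\mathrm{LCS}$ denote the length of a longest common subsequence. For a hidden $o\in V^k$, put
$$d_o(s)=|s|-\mathrm{LCS}(s,o).$$
An insertion increases $d_o$ by $0$ or $1$. Let $\lambda:\{0,\dots,k\}\to\mathbb R$ have $\lambda(0)=0$ and increments in $[0,1]$. Define
$$\Lambda_0(s)=\lambda(\min\{|s|,k\}),\qquad\Lambda(s)=\min\{\Lambda_0(s),d_o(s)\}.$$
Both clocks satisfy the hypothesis of Lemma 4. Let $f_0$ and $f$ be the resulting functions.

The clock $\Lambda$ vanishes on the prefixes of $o$, so $f(o)=k$. On feasible sequences, $f_0$ is at most
$$A=\sum_{j<k}(1-1/k)^{\lambda(j)}.$$
After position $k$, the clock $\Lambda_0$ is constant and $d_o$ cannot decrease. Therefore $f(s)\ne f_0(s)$ is possible only if
$$d_o(x)<\lambda(|x|)\quad\text{for some prefix $x$ of $s$ with }|x|\le k.\tag{3}$$
We now make two choices of $\lambda$ and of the distribution of $o$. For each choice, Eq. (3) has probability $2^{-\Omega(k)}$ for every fixed $s$. Lemma 2 then bounds the ratio by $A/k+o(1)$.

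**The bound $1-1/e+2/\sqrt n$.** This is trivial for $n\le9$. Otherwise let $\gamma=3/\sqrt n$ and $\lambda(j)=(j-\gamma k)_+$, and choose $o$ uniformly from $V^k$.

Eq. (3) implies $\mathrm{LCS}(s_{\le k},o)\ge r:=\lceil\gamma k\rceil$. By the usual union bound [10], this has probability at most
$$\binom kr^2n^{-r}\le\Big(\frac{e^2}{\gamma^2n}\Big)^r=\Big(\frac{e^2}9\Big)^r.$$
Moreover,
$$\frac Ak\to\gamma+1-e^{\gamma-1}\le1-\frac1e+\gamma\Big(1-\frac1e\Big)\le1-\frac1e+\frac2{\sqrt n}.$$

**The bound $2-\frac32e^{-1/3}$.** It suffices to treat $n=2$, because a function in $\mathcal F_{\rm sub}$ extends to more items by ignoring them. Fix $\varepsilon\in(0,1)$, choose $o$ uniformly from the set $C$ of Lemma 5, and let
$$\lambda(j)=\tfrac13\big(2j-(1+\varepsilon)k\big)_+.$$

Suppose $x$ satisfies Eq. (3), and put $j=|x|$ and $L=\mathrm{LCS}(x,o)$. Then $3(j-L)<2j-(1+\varepsilon)k$, which rearranges to
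$$(j-L)+2(k-L)<(1-\varepsilon)k.$$
The sequence $x$ is obtained from $o$ by $j-L$ insertions and $k-L$ deletions. By Lemma 5, only $\mathrm{poly}(k)$ members of $C$ do this for a given $x$. A union bound over the at most $k+1$ prefixes gives the required probability. Finally,
$$\frac Ak\to\int_0^1e^{-(2t-1-\varepsilon)_+/3}\,dt,$$
and this integral tends to $2-\frac32e^{-1/3}$ as $\varepsilon\to0$. ∎

## 6 Theoretical Analysis on Maximizing Weakly Monotone and Strongly Submodular Functions

The preceding instances hide a constant fraction of the optimal value in the fine order of a sequence. We now show that strong submodularity makes this impossible, derive an approximation scheme, and examine its limits.

### 6.1 Local Reorderings

Theorem 3 states that the items inside many short blocks can all be permuted at a small total cost. It relies on two lemmas. Lemma 6 bounds the benefit of permuting one window by a decrease in marginal gains, all measured at the left end of that window.

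**Lemma 6.** *Let $f$ be strongly submodular with all gains in $[0,b]$. Let $Y$ be a permutation of $Z$. For all sequences $s,t,F$,*
$$f(sYt)-f(sZt)\le b|F|+\sum_{v\in V}|Z|_v\,\big(D_v(sF,Zt)-D_v(sFYZ,Zt)\big).$$

*Proof.* We compare both sequences with $sFYZt$.

Starting from $sZt$, insert $F$ and then insert $Y$ from left to right. Inserting $F$ gains at most $b|F|$. Each copy of $v$ in $Y$ gains at most $D_v(sF,Zt)$. Since $|Y|_v=|Z|_v$,
$$f(sFYZt)-f(sZt)\le b|F|+\sum_v|Z|_vD_v(sF,Zt).$$

Starting from $sYt$, insert $F$ and then insert $Z$ from left to right. Inserting $F$ does not decrease the value. Each copy of $v$ in $Z$ gains $D_v(sFYZ',t)$ for some prefix $Z'$ of $Z$. By Lemma 1(a), this is at least $D_v(sFYZ,Zt)$. Thus
$$f(sFYZt)-f(sYt)\ge\sum_v|Z|_vD_v(sFYZ,Zt).$$
Subtracting the second inequality from the first proves the lemma. ∎

We will apply Lemma 6 to windows of many lengths with a common left end, so that the differences of gains telescope. Item frequencies can vary between these windows. We control them by the Hardy–Littlewood maximal inequality [11], in the following form.

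**Lemma 7.** *Let $z_1,\dots,z_m$ be sequences of length $\ell\ge1$. For $0\le p<m$, define*
$$M_v(p)=\max_{1\le j\le m-p}\frac{|z_{p+1}\cdots z_{p+j}|_v}{j\ell},\qquad M(p)=\sum_{v\in V}M_v(p).$$
*Then $\sum_pM(p)\le m(1+\ln n)$.*

*Proof.* Let $\theta_v$ be the frequency of $v$ in $z_1\cdots z_m$, and fix $x\in(0,1)$. Scan the indices from left to right. On reaching $p$ with $M_v(p)>x$, select a window $z_{p+1}\cdots z_{p+j}$ that witnesses this, and resume at index $p+j$.

The selected windows are disjoint, and $v$ has frequency above $x$ in each. Hence they contain at most $m\theta_v/x$ blocks. They also contain $z_{p+1}$ for every $p$ with $M_v(p)>x$. It follows that
$$\sum_pM_v(p)\le\int_0^1\min\{m,m\theta_v/x\}\,dx=m\theta_v\big(1+\ln(1/\theta_v)\big),$$
where the right side is $0$ if $\theta_v=0$. Sum over $v$ and use $\sum_v\theta_v\ln(1/\theta_v)\le\ln n$. ∎

**Theorem 3.** *Let $R\ge2$ be an integer, $N=\lceil R^2(1+\ln n)\rceil$ and $m\ge R^N$. Let $f$ be strongly submodular with all gains in $[0,b]$. If $z_1,\dots,z_m$ have length $\ell\ge1$ and each $y_i$ is a permutation of $z_i$, then*
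$$\big|f(y_1\cdots y_m)-f(z_1\cdots z_m)\big|\le\frac7R\,b\,m\ell.$$

The required number of blocks does not depend on their length $\ell$.

*Proof.* Define $w_p=y_1\cdots y_pz_{p+1}\cdots z_m$. By symmetry, it suffices to bound $f(w_m)-f(w_0)$ from above.

Call $p\in\{0,\dots,m-1\}$ *good* if $p+R^{N-1}\le m$ and $M(p)\le N/R$, and *bad* otherwise. The first condition fails for at most $R^{N-1}\le m/R$ indices. By Lemma 7, the second also fails for at most $m/R$ indices. Thus at most $2m/R$ indices are bad.

Fix $p$, and put $s=y_1\cdots y_p$ and $r=z_{p+1}\cdots z_m$. Since $w_{p+1}\sqsubseteq sy_{p+1}r$, we always have
$$f(w_{p+1})-f(w_p)\le f(sy_{p+1}r)-f(sr)\le b\ell.\tag{4}$$

Suppose now that $p$ is good. For $1\le i\le N$, let $j_i=R^{i-1}$ and define
$$Z_i=z_{p+1}\cdots z_{p+j_i},\qquad Y_i=y_{p+1}\cdots y_{p+j_i},\qquad F_i=F_{i-1}Y_iZ_i,$$
with $F_0=\emptyset$. The lengths grow geometrically, so
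$$|F_{i-1}|\le\frac{2|Z_i|}{R-1}\le\frac{4|Z_i|}R.$$

Put $\pi_v^i=D_v(sF_i,r)$. By strong submodularity, $b\ge\pi_v^0\ge\dots\ge\pi_v^N\ge0$. Therefore
$$\sum_{i=1}^N\sum_v\frac{|Z_i|_v}{|Z_i|}\big(\pi_v^{i-1}-\pi_v^i\big)\le\sum_vM_v(p)\big(\pi_v^0-\pi_v^N\big)\le\frac{bN}R.$$
Choose $i$ whose inner sum is at most $b/R$. Apply Lemma 6 with $Y=Y_i$, $Z=Z_i$, $F=F_{i-1}$, and with $t$ defined by $r=Z_it$. This gives
$$f(w_{p+j_i})-f(w_p)\le\frac{4b|Z_i|}R+\frac{b|Z_i|}R=\frac5R\,b\,j_i\ell.\tag{5}$$

Now move from $p=0$ to $p=m$. At a good index, advance by the $j_i$ chosen above. At a bad index, advance by one. By Eq. (5), the steps from good indices contribute at most $5bm\ell/R$ in total. By Eq. (4), those from bad indices contribute at most $2bm\ell/R$. ∎

### 6.2 An Approximation Scheme

A general function need not have small gains, but they become small after a short prefix. This prefix is needed only in the analysis.

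**Theorem 4.** *For every $n\ge2$, $k\ge1$ and $\varepsilon\in(0,1)$, there is an explicit step $h=h(n,k,\varepsilon)$ such that Algorithm 3 outputs a feasible sequence $s$ with*
$$f(s)\ge(1-\varepsilon)\cdot\mathrm{OPT}$$
*for every $f\in\mathcal F_{\rm str}$. The algorithm is deterministic and non-adaptive. It makes at most $\exp(n^{C(\varepsilon)})$ queries, where $C(\varepsilon)=O(\varepsilon^{-4}\log(2/\varepsilon))$. In particular, $\alpha_n(\mathcal F_{\rm str})=1$.*

*Proof.* Let $\delta=\varepsilon/4$ and $R=\lceil7/\delta^2\rceil$. With $N$ as in Theorem 3, set
$$m=R^N,\qquad H=n(m+1),\qquad h=\max\{1,\lfloor\delta k/H\rfloor\}.$$
Then $K=\lfloor k/h\rfloor\le2H/\delta$. Since $\ln m=O(\varepsilon^{-4}\log(2/\varepsilon)\ln n)$, the number $n^K$ of queries satisfies the stated bound.

If $h=1$, the search is exhaustive over sequences of length $k$, and it is optimal by Lemma 1(b). We may therefore assume that $\delta k\ge H$ and $\mathrm{OPT}>0$. We construct a good candidate in four steps.

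*Step 1: bounding the gains.* Let $b=\mathrm{OPT}/(\delta k)$. Start with $u=\emptyset$ and consider the items one at a time. For each item $v$, keep appending $v$ to $u$ while $D_v(u,\emptyset)>b$.

If the length reached $\lceil\delta k\rceil\le k$, the value would exceed $\mathrm{OPT}$. Hence the final $u$ has length less than $\delta k$, and it consists of at most $n$ runs. For each $v$, some prefix $u'$ of $u$ has $D_v(u',\emptyset)\le b$. By Lemma 1, the function $s\mapsto f(us)-f(u)$ is strongly submodular with all gains in $[0,b]$.

*Step 2: shortening an optimal sequence.* Let $\ell=\lfloor(1-2\delta)k/m\rfloor$. Since $m\le\delta k$,
$$(1-3\delta)k\le m\ell\le(1-2\delta)k.$$
Build an optimal sequence of length $k$ from left to right, and let $w$ be the subsequence formed by the $m\ell$ positions of largest gain. By submodularity, each retained item gains at least as much when $w$ is built. Thus
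$$f(uw)\ge f(w)\ge(1-3\delta)\,\mathrm{OPT}.$$

*Step 3: sorting the blocks.* Split $w$ into $m$ blocks of length $\ell$, and sort each block by item to obtain $w'$. Theorem 3, applied to the function from Step 1, gives
$$f(uw')\ge f(uw)-\frac{7bk}R\ge(1-4\delta)\,\mathrm{OPT}.$$

*Step 4: rounding the runs.* The sequence $uw'$ has length at most $(1-\delta)k$ and consists of at most $H$ runs. Extend each run to a multiple of $h$. This adds at most $Hh\le\delta k$ items, so the new length is a multiple of $h$ that is at most $k$. Append runs of length $h$ until the length is $Kh$.

The resulting sequence is evaluated by Algorithm 3. By Lemma 1(b), its value is at least $(1-\varepsilon)\,\mathrm{OPT}$. ∎

**Remark 2.** Global order can still change the value by a constant fraction of $\mathrm{OPT}$, so Theorem 4 does not reduce to choosing item counts. Let $V=\{0,1\}$ and $q=1-1/k$, with $k$ even. Let $I(s)$ count the pairs of positions in which a $1$ precedes a $0$, and put
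$$f(s)=1-q^{|s|}-\frac{q^{2|s|}I(s)}{2k^2}.$$
Consider two insertions into a sequence of length $\ell$. Each alone increases $I$ by at most $\ell$, and together they increase it by at least the sum of their separate increases. Expanding shows that the mixed second difference of $f$ is at most
$$-k^{-2}q^\ell\big(1-2\ell q^\ell/k\big)\le0.$$
So $f$ is strongly submodular. It is bounded, and therefore belongs to $\mathcal F_{\rm str}$ by Lemma 1. We have $\mathrm{OPT}\le1$, while
$$f(0^{k/2}1^{k/2})-f(1^{k/2}0^{k/2})\to e^{-2}/8.$$

### 6.3 Dependence on the Number of Items

For fixed $\varepsilon$, Theorem 4 uses $\mathrm{poly}(k)$ queries whenever $n\le(\ln k)^{1/C(\varepsilon)}$. The next theorem shows that the barrier $1-1/e$ returns when $k\ge n=\omega(\log k)$. It adapts the classical hidden-set argument [7, 8] to repeated items.

Both remaining proofs use one observation. Divide the items into two types, and let $x$ and $y$ be fixed positive multiples of the numbers of items of each type in a sequence. If $\rho_1,\rho_2$ are non-negative, convex and non-increasing, then $1-\rho_1(x)\rho_2(y)$ has non-negative gains that do not increase as $x$ or $y$ grows. It is therefore strongly submodular. This remains true if we count only a bounded number of copies of each item, or truncate the function from above.

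**Theorem 5.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all sufficiently large $n$ and all $k\ge n$. Every algorithm with at most $e^{cn}$ queries has ratio at most $1-1/e+\varepsilon$ on some $f\in\mathcal F_{\rm str}$.*

*Proof.* Fix $\delta\in(0,1/4)$, and let $a=\lfloor\delta n/(2\ln(1/\delta))\rfloor$. Choose a uniform subset $U\subseteq V$ of size $a$. For a sequence $s$, give item $v$ the weight
$$\min\{|s|_v,\lceil k/a\rceil\}/k\ \in[0,2/a].$$
Let $y$ be the total weight in $U$, and let $x$ be the total weight outside $U$. Define
$$\rho(y)=\begin{cases}e^{-y},&y\le\delta,\\ e^{-\delta}(1+\delta-y)_+,&y\ge\delta.\end{cases}$$
This function is convex, non-increasing and at most $e^{-y}$. Put
$$f=\min\{1-\delta,\ 1-e^{-x}\rho(y)\},\qquad f_0=\min\{1-\delta,\ 1-e^{-x-y}\}.$$

By the observation, $f\in\mathcal F_{\rm str}$. Some feasible sequence has $y=1$, so $\mathrm{OPT}=1-\delta$. The sum $x+y$ does not depend on $U$, so neither does $f_0$. On feasible sequences, $f_0\le1-1/e$.

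The two functions differ only if $x+y<\ln(1/\delta)$ and $y>\delta$. The first condition implies $\mathbb E[y]\le\delta/2$. By Hoeffding's inequality for sampling without replacement [14], the second then has probability at most $e^{-\delta^2a/8}$. For $Q$ queries, Lemma 2 bounds the ratio by
$$\frac{1-1/e}{1-\delta}+(Q+1)e^{-\delta^2a/8}.$$
Choose $\delta$, and then $c$, sufficiently small. ∎

### 6.4 The GSEMO Is Not an Approximation Scheme

Finally, we show that no sharper analysis of the GSEMO could give the guarantee of Theorem 4.

**Theorem 6.** *Fix $\delta\in(0,1/2)$ and $n\ge e^{120/\delta}$. For all sufficiently large $k$, there is $f\in\mathcal F_{\rm str}$ with the following property. With probability at least $1-3e^{-k}$, every feasible sequence generated in the first $e^k$ iterations of the GSEMO has value at most*
$$\big(1-e^{-1/(1-\delta)}+o(1)\big)\cdot\mathrm{OPT}.$$

*Proof.* Designate one special item, and let $y(s)$ count its copies in $s$. With $d=\lceil\delta k\rceil$, define
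$$f(s)=1-\Big(1-\frac1{k-d}\Big)^{|s|-y(s)}\Big(1-\frac{y(s)}k\Big)_+.$$
Then $f\in\mathcal F_{\rm str}$, and $k$ copies of the special item give $\mathrm{OPT}=1$.

Call a sequence *clean* if $y(s)=0$. An *escape* is the generation of an offspring with $y(s)>d$. If $y(s)<d$, replacing an ordinary item by the special item strictly decreases $f$. Thus, among the sequences of a given length with $y(s)\le d$, the clean ones are strictly best. Their value increases strictly with the length, and at length $k$ it is $1-e^{-1/(1-\delta)}+o(1)$. It therefore suffices to bound the probability of an escape.

Before an escape, a clean offspring of length less than $2k$ is always accepted. It can be replaced only by a clean sequence of the same length.

Let $P_t$ be the population after $t$ iterations. Let $J_t$ be the largest $j$ such that $P_t$ contains clean sequences of all lengths $0,\dots,j$. Let $T$ be the first time at which an escape occurs or $J_t=2k-1$. If an escape occurs at time $T$, set $J_T=J_{T-1}$. Then $J_t$ does not decrease up to time $T$. For $t<T$, it increases in the next iteration with probability at least
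$$\frac1{|P_t|}\cdot\frac1e\cdot\frac12\cdot\Big(1-\frac1n\Big)\ge\frac1{12|P_t|}.$$
With $\tau_t=\sum_{i<t}1/|P_i|$, it follows that
$$X_t=e^{\tau_t/24}\,2^{-J_t},$$
stopped at $T$, is a non-negative supermartingale with $X_0=1$.

The number $B$ of insertions of the special item in one mutation is Poisson with mean $1/(2n)$. Hence $\mathbb E[n^B]\le e^{1/2}<2$. Let $\Psi_0=1$. For $t\ge1$, let $\Psi_t$ be the sum of $n^{y(s)}$ over $P_{t-1}$, plus the corresponding term for the $t$-th offspring. Then $\sum_{s\in P_t}n^{y(s)}\le\Psi_t$, so the conditional expectation of $\Psi_{t+1}$ is at most $(1+2/|P_t|)\Psi_t$. Thus
$$W_t=e^{-2\tau_t}\Psi_t$$
is also a non-negative supermartingale with initial value $1$.

By the maximal inequality for non-negative supermartingales, with probability at least $1-2e^{-k}$ both processes stay below $e^k$ up to time $T$. On this event, every $t\le T$ satisfies
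$$\tau_t<24(k+2k\ln2)<58k,\qquad \Psi_t<e^{117k}<n^d.$$
Since $|P_t|\le2k$, the first bound makes $T$ finite. The second excludes an escape up to time $T$.

The population then consists of one clean sequence of each length $0,\dots,2k-1$. This remains true until an escape occurs. An escape now requires $B>d$, which has probability at most $2n^{-d}\le2e^{-120k}$ per iteration. A union bound over $e^k$ iterations completes the proof. ∎

## 7 Conclusion

With a fixed number of items, the difficulty caused by order depends on the notion of submodularity. Under prefix submodularity, two items already make the known guarantees optimal. Under subsequence submodularity, those guarantees can be improved, but order still rules out an approximation scheme. Under strong submodularity, only coarse order matters, and a number of queries independent of $k$ suffices for any fixed accuracy. The GSEMO is optimal in the first case and, for a large constant number of items, suboptimal in the last.

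Two quantitative questions remain open. We have shown that $\alpha_n(\mathcal F_{\rm sub})-(1-1/e)$ lies between $\Omega(n^{-2})$ and $O(n^{-1/2})$, but have not determined its order. Also, the query bound of Theorem 4 is far too large for practical use. It would be interesting to know whether $\mathrm{poly}(n/\varepsilon)$ runs always suffice, and whether $2^{O_\varepsilon(n)}$ queries do.
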